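# Rank-Constrained Optimization on the Elliptope: Sharp Limits for the Tangent Cone Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-adaptive Riemannian methods raise the rank of an iterate by $\ell$ by projecting the negative gradient onto a tangent cone. Under a rank constraint alone, a singular value decomposition gives this projection. This paper shows that on the elliptope its norm is NP-hard even to approximate, and gives matching algorithms. Unless P = NP, the best polynomial-time approximation factor for fixed $\ell$ is exactly $\sqrt{1+2/\ell}$ at rank-one points. Over all points, it is exactly $\sqrt3$ for $\ell=1$ and $1+\Theta(\ell^{-1/2})$ in general. The best dimension-free angle bound for the step is also found. The results are applied to rank selection in the nearest correlation matrix problem.

## 1 Introduction

The problem studied here is

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M=\{X\in\mathbb R^{n\times n}\mid X=X^T\succeq0,\ \operatorname{diag}X=\mathbf 1\},\tag{1}$$

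where $\mathcal M_{\le k}$ consists of the matrices of rank at most $k$ in the elliptope $\mathcal M$.

Zhou, Huang, Gallivan, Van Dooren and Absil [1] propose a rank-adaptive method for a general $\mathcal M$ and list elliptopes among its typical choices. At an iterate of rank $r$, Step 7 of their algorithm projects onto the tangent cone $\mathrm T_X\mathcal M_{\le r+\ell}$, and $\ell$ grows until an angle test is passed. Their global convergence theorem is stated in terms of the norm of such a projection.

For $\mathcal M=\mathbb R^{m\times n}$, a truncated SVD gives the projection [2]. Tangent cones have since been described for orthogonally invariant constraints [3] and for smooth semidefinite constraints [4]. An obstacle to the convergence analysis, concerning retractions, is identified in [5, Prop. 7.21]. We ask instead what the projection costs. At rank-one points of the elliptope it amounts to fitting squared distances in $\mathbb R^\ell$, and exact one-dimensional fitting problems of this kind are known to be NP-hard [6]. To our knowledge, no approximation threshold was known for the step.

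There are four contributions. First, we prove a lower bound for every increment $\ell$. Second, we find the best dimension-free angle bound, which shows that the lower bound is exact at rank-one points. Third, we show that general points are harder: the optimal loss has order $\ell^{-1/2}$ rather than $\ell^{-1}$. Finally, at rank-one points we show that an efficient adaptive choice of increment cannot beat a constant one in the worst case, unless P = NP.

The starting observation is that the metric on the tangent cone contains an $\ell_4$ norm. This links Step 7 to the $L_4$ Grothendieck problem [7], whose threshold $\sqrt3$ is established in [8]. Lemma 3 below specializes the arguments of [8, 9]. Gaussian rank reduction is standard, see e.g. [10]. Our relaxation uses the spectral $k$-support norm [11]. Keeping large eigenvalues while randomizing small ones is an idea from [12]; our rounding must also control the variance of every diagonal entry.

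Section 2 describes the cone and an approximate projection. Section 3 states and proves the main results. Section 4 applies them to rank selection.

## 2 The Tangent Cone Step

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, $\circ$ is the entrywise product, and $J_n$ is the $n\times n$ all-ones matrix. Let $X\in\mathcal M$ have rank $r$, and let $P$ be the orthogonal projector onto $\ker X$. The tangent cone to $\mathcal M_{\le r+\ell}$ at $X$ is

$$\mathcal C_\ell=\{\eta=\eta^T\mid \operatorname{diag}\eta=0,\ P\eta P\succeq0,\ \operatorname{rank}(P\eta P)\le\ell\}.$$

This is known (cf. [4]), and the verification is short. Write $X=\Lambda\oplus0$ in an eigenbasis, with $\Lambda\succ0$. If $X+t\eta+o(t)$ is feasible along a sequence $t\downarrow0$, its Schur complement $t\eta_{22}+o(t)$ is positive semidefinite of rank at most $\ell$. Hence $\eta\in\mathcal C_\ell$. Conversely, for $\eta\in\mathcal C_\ell$ and small $t>0$, the matrix
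$$X+t\eta+\bigl(0\oplus t^2\eta_{21}(\Lambda+t\eta_{11})^{-1}\eta_{12}\bigr)$$
is positive semidefinite of rank at most $r+\ell$. Scaling it to unit diagonal changes it by $O(t^2)$.

The decomposition in [1, Section 2], into a tangent vector plus a normal vector of rank at most $\ell$, fails here. At $X=J_n$ with $\ell=1$ it gives only zero, since no symmetric rank-one matrix has zero diagonal.

**Definition 1 (Stationarity measure)** *Let $G$ be symmetric; in the algorithm it is the negative gradient of $f$ in the affine hull of $\mathcal M$. Set*
$$s_\ell=\max\{\langle G,\eta\rangle\mid\eta\in\mathcal C_\ell,\ \|\eta\|\le1\},$$
*and write $s_\infty$ for the value without a rank bound. A* $\rho$-approximation *takes rational $X$, $G$ and $\varepsilon>0$ and returns a number in $[s_\ell/\rho-\varepsilon,\ s_\ell]$.*

The diagonal of $G$ is irrelevant. Every projection of $G$ onto $\mathcal C_\ell$ has norm $s_\ell$ and maximizes the *gain* $2\langle G,\eta\rangle-\|\eta\|^2$, whose maximum is $s_\ell^2$. Hardness of approximating $s_\ell$ therefore implies hardness of finding a direction of nearly optimal gain.

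Let $Q=I-P$, $q=\operatorname{diag}Q$ and $\Delta=\operatorname{Diag}(q)$. Each $q_i$ is positive because $Xe_i\ne0$.

**Lemma 1 (Metric on the cone)** *The matrix $K=(I-P\circ P)^{-1}$ exists, is positive definite, and satisfies $\|K\|_2\le\max_i1/q_i$. It has the form $K=\frac12(\Delta^{-1}+\tilde K)$, where $\tilde K$ has entries in $[0,1]$ and, for every $d\in\mathbb R^n$,*
$$d^T\Delta^{-1}d\ge(\mathbf 1^Td)^2/r,\qquad d^T\tilde Kd\ge(\mathbf 1^Td)^2/r.\tag{2}$$
*There is a linear map $L$ on symmetric matrices $N=PNP$, with image orthogonal to $\mathcal C_0$, such that $PL(N)P=N$,*
$$\mathcal C_\ell=\mathcal C_0+\{L(N)\mid N=PNP\succeq0,\ \operatorname{rank}N\le\ell\},$$
*and*
$$\|L(N)\|^2=\|N\|^2+(\operatorname{diag}N)^TK\operatorname{diag}N.\tag{3}$$

*Proof.* Put $H=Q\circ Q$. Then $H\succeq0$, $H\mathbf 1=q$, $0\le H_{ij}\le q_iq_j$, and $I-P\circ P=2\Delta-H$. Since $\Delta^{-1}H$ is row-stochastic,
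$$K=\sum_{j\ge0}2^{-j-1}K_j,\qquad K_j=(\Delta^{-1}H)^j\Delta^{-1}.$$
Each $K_j$ is symmetric and satisfies $0\preceq K_j\preceq\Delta^{-1}$ and $K_jq=\mathbf 1$. As $\mathbf 1^Tq=r$, Cauchy–Schwarz gives $(\mathbf 1^Td)^2\le r\,d^TK_jd$. The entries of $K_1$ lie in $[0,1]$, and hence so do those of every $K_j$ with $j\ge1$. Take $\tilde K=\sum_{j\ge1}2^{-j}K_j$.

Define $L(N)=N-(E-PEP)$, where $E=\operatorname{Diag}(K\operatorname{diag}N)$. Then $\operatorname{diag}L(N)=0$ and $PL(N)P=N$, which gives the description of $\mathcal C_\ell$. Each of $N$, $E$ and $PEP$ is orthogonal to $\mathcal C_0$. Finally, $E-PEP$ is orthogonal to $N$, and its squared norm $\langle E,E-PEP\rangle$ is the last term of (3). ∎

Consequently,
$$s_\ell^2=s_0^2+\max\{2\langle G,L(N)\rangle-\|L(N)\|^2\mid N=PNP\succeq0,\ \operatorname{rank}N\le\ell\}.\tag{4}$$
For $\ell=\infty$ this problem is convex. For finite $\ell\ge1$ we use the relaxation

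$$
\begin{aligned}
u_\ell=\max_{Z,W,\Theta}\quad&2\langle G,L(Z)\rangle-\operatorname{tr}\Theta-d^TKd,\qquad d=\operatorname{diag}Z,\\
\text{subject to}\quad&Z=PZP\succeq0,\quad\begin{pmatrix}W&Z\\Z&\Theta\end{pmatrix}\succeq0,\quad W\preceq I,\quad\operatorname{tr}W\le\ell.
\end{aligned}\tag{5}
$$

If $\operatorname{rank}Z\le\ell$, one may take $\Theta=Z^2$ and let $W$ be the projector onto the range of $Z$. Thus $s_\ell^2\le s_0^2+u_\ell$.

---

**Algorithm A** Approximate Tangent Cone Step

1. Compute the projection $\xi$ of $G$ onto the linear space $\mathcal C_0$.
2. Solve (5).
3. Draw $N=PNP\succeq0$ of rank at most $\ell$ with $\mathbb EN=Z$ and $\mathbb E\|L(N)\|^2\le\rho^2(\operatorname{tr}\Theta+d^TKd)$.
4. Return $\eta=\xi+\rho^{-2}L(N)$.

---

Section 3.4 supplies the distributions for Step 3 and the factors $\rho\ge1$. The expected gain of the output is at least $s_0^2+u_\ell/\rho^2$, so
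$$(s_0^2+u_\ell)/\rho^2\le s_\ell^2\le s_0^2+u_\ell.\tag{6}$$

## 3 Main Theoretical Results

**Theorem 1 (Lower Bound)** *Fix $r\ge1$ and a rational $\delta\in(0,1)$. Consider $X=J_{n-r+1}\oplus I_{r-1}$ and rational $G$ with $s_0=0$ and $1-\delta\le s_\infty\le1$. It is NP-hard to distinguish between the following cases:*

- *(a) $s_1\ge1-\delta$;*
- *(b) $s_\ell\le\sqrt{\ell/(\ell+2)}$ for every $\ell\ge1$.*

**Theorem 2 (Angle Bound)** *At every $X\in\mathcal M$ of rank $r$, for every $G$ and every $\ell\ge1$,*
$$s_\ell^2\ge\frac{\ell}{\ell+r+1}\,s_\infty^2.$$
*For each pair $(r,\ell)$, no larger constant is valid for all $n$.*

**Theorem 3 (Approximation Factors)** *Fix $\ell\ge1$ and consider the approximation of $s_\ell$.*

1. *At rank-one points, the factor $\sqrt{1+2/\ell}$ is attainable in polynomial time, and every smaller constant factor is NP-hard.*
2. *At arbitrary points, the factor $\sqrt3$ is attainable in polynomial time. For $\ell=1$, every smaller constant factor is NP-hard.*
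3. *At arbitrary points, the factor $1+c/\sqrt\ell$ is attainable in polynomial time, where $c$ is an absolute constant. The factor $1+1/(108\sqrt\ell)$ is NP-hard.*

### 3.1 Construction of the examples

All examples use block matrices $X=\bigoplus_bJ_{n_b}$. For these, direct multiplication shows that $K=\bigoplus_b\frac12(n_bI+J_{n_b})$. Write $N=YY^T$, let $y_i$ be the rows of $Y$, and let $Y_b$ collect the rows of block $b$. Put
$$\Sigma_b=Y_b^TY_b,\qquad t_b=\operatorname{tr}\Sigma_b,\qquad\Sigma=\sum_b\Sigma_b.$$
Then (3) reads
$$\|L(N)\|^2=\|\Sigma\|^2+\frac12\sum_b\Bigl(t_b^2+n_b\sum_{i\in b}\|y_i\|^4\Bigr).\tag{7}$$

A suitable gradient confines $N$ to any prescribed subspace.

**Lemma 2** *Let $X$ be such a block matrix, let $\mathcal U\subseteq\ker X$ have orthogonal projector $\Pi$, and let $0\ne C=\Pi C\Pi\succeq0$. Define*
$$v_\ell=\max\{\langle C,N\rangle\mid N=\Pi N\Pi\succeq0,\ \operatorname{rank}N\le\ell,\ \|L(N)\|\le1\}.$$
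*Let $\theta>0$ and $G=C-M(P-\Pi)$, where $M\ge4(n+1)^2\|C\|_2/\theta^2$. Then $v_\ell\le s_\ell\le(1+\theta)v_\ell$ for $0\le\ell\le\infty$.*

*Proof.* Since $G=PGP$, we have $\langle G,\eta\rangle=\langle G,P\eta P\rangle$. This gives $v_\ell\le s_\ell$. It also gives $s_\ell=\langle G,N\rangle\ge0$ for some $N=PNP=YY^T$ of rank at most $\ell$ with $\|N\|\le\|L(N)\|\le1$.

Thus $\|Y\|^2=\operatorname{tr}N\le\sqrt n$ and $M\|(P-\Pi)Y\|^2\le\langle C,N\rangle\le\|C\|_2\sqrt n$. For $N_0=\Pi N\Pi$, it follows that
$$\|N-N_0\|\le2\|Y\|\,\|(P-\Pi)Y\|\le\theta\sqrt n/(n+1).$$
Here $q_i\ge1/n$, so $L$ has operator norm at most $\sqrt{n+1}$ by Lemma 1. Hence $\|L(N_0)\|\le1+\theta$, and $s_\ell\le\langle C,N_0\rangle\le(1+\theta)v_\ell$. ∎

Call a subspace $\mathcal S\subseteq\mathbf 1^\perp\subset\mathbb R^m$ *$\theta$-Gaussian* if
$$m\sum_ix_i^4\ge3(1-\theta)\|x\|^4\qquad\text{for all }x\in\mathcal S.$$
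Call it *exactly Gaussian* if equality always holds with $\theta=0$. Suppose the columns of $Y$ lie in a $\theta$-Gaussian subspace. Substituting $x=Yg$ and averaging over a standard Gaussian vector $g$ gives
$$m\sum_i\|y_i\|^4\ge(1-\theta)\bigl((\operatorname{tr}Y^TY)^2+2\|Y^TY\|^2\bigr).\tag{8}$$
For an exactly Gaussian subspace, (8) is an equality with $\theta=0$.

Exactly Gaussian subspaces exist in every dimension $D$. Let $\psi_1,\dots,\psi_D$ be independent and uniform on the list $(-1,0,0,0,0,1)$. They have mean zero and satisfy $\mathbb E\psi_j^4=3(\mathbb E\psi_j^2)^2$, and so does every linear combination. Viewed as vectors in $\mathbb R^{6^D}$, they span such a subspace.

We use the following published hardness result. A Label Cover instance consists of a regular graph with vertex set $\mathcal V$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $A:\mathcal V\to[R]$ satisfies $e=uv$ if $\pi_{eu}(A(u))=\pi_{ev}(A(v))$.

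**Smooth Label Cover** ([8], in the form stated in [9]) *For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $T$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges, even when:*

- *for each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;*
- *every fiber of every $\pi_{ev}$ has at most $T$ elements;*
- *every set of $\alpha|\mathcal V|$ vertices spans at least a fraction $\alpha^2/2$ of the edges.*

**Lemma 3** *Fix $\theta\in(0,1)$ and $D\ge1$. Given a rational basis of a subspace $\mathcal S\subseteq\mathbf 1^\perp\subset\mathbb R^m$ that contains an exactly Gaussian subspace of dimension $D$, it is NP-hard to distinguish between:*

- *Yes: $\mathcal S$ contains a vector in $\{\pm1\}^m$;*
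- *No: $\mathcal S$ is $\theta$-Gaussian.*

*Proof.* Choose, in this order,
$$\beta=\sqrt\theta/3,\quad\zeta=\beta^{16}/64,\quad T=T(\zeta),\quad\nu=16T^2/\beta^4,\quad\gamma=\beta^8/(4\nu^2).$$
Given a Label Cover instance, consider families of vectors $a_v\in\mathbb R^R$ such that, for every edge $e=uv$ and every $j$,
$$\sum_{i\in\pi_{eu}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i).\tag{9}$$
Each family defines a mean-zero function $x(v,\chi)=\langle a_v,\chi\rangle$ on $\mathcal V\times\{\pm1\}^R$ with the uniform measure. These functions form a space $\mathcal S_0$. A satisfying labeling $A$ gives a $\pm1$-valued member, by taking $a_v=e_{A(v)}$.

Suppose $\mathcal S_0$ is not $\theta$-Gaussian. Then some member has $\mathbb Ex^2=\mathbb E_v\|a_v\|^2=1$ and
$$\mathbb Ex^4=\mathbb E_v\Bigl(3\|a_v\|^4-2\sum_ia_v(i)^4\Bigr)<3(1-\theta).$$
In particular, $\mathbb E_v\|a_v\|^4<3$. Let
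$$\mathcal V_0=\{v\mid\|a_v\|_\infty\ge\beta,\ \|a_v\|\le1/\beta\}.$$

We claim that $|\mathcal V_0|>\beta^4|\mathcal V|$. Otherwise $\mathcal V_0$ contributes at most $\beta^2$ to $\mathbb E_v\|a_v\|^2$. The vertices with $\|a_v\|>1/\beta$ contribute at most $3\beta^2$. All remaining vertices have $\|a_v\|_\infty<\beta$. Keeping only these and applying Jensen's inequality gives
$$\mathbb Ex^4\ge3(1-4\beta^2)^2-2\beta^2\ge3-26\beta^2>3(1-\theta),$$
a contradiction.

For $v\in\mathcal V_0$, the set $B_v=\{i\mid|a_v(i)|\ge\beta/(4T)\}$ has at most $\nu$ elements. Call an edge inside $\mathcal V_0$ *good* if $\pi_{ev}$ is injective on $B_v$ at both endpoints. By regularity and the properties above, good edges form at least a fraction $\beta^8/2-\gamma\nu^2=\beta^8/4$ of all edges.

For a good edge $uv$, choose $i$ with $|a_u(i)|\ge\beta$ and put $j=\pi_{eu}(i)$. On each side of (9), at most one index lies in $B_u$ or $B_v$, respectively, and the other terms total at most $\beta/4$ in absolute value. The common sum thus has absolute value at least $3\beta/4$, and some $i'\in\pi_{ev}^{-1}(j)$ has $|a_v(i')|\ge\beta/2$.

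Label each $v\in\mathcal V_0$ independently and uniformly from $\{i\mid|a_v(i)|\ge\beta/2\}$, a set of size at most $4/\beta^4$. Each good edge is satisfied with probability at least $\beta^8/16$. Some labeling therefore satisfies a fraction $\zeta$ of the edges. This proves that $\mathcal S_0$ is $\theta$-Gaussian for every negative instance.

Finally, take the product with the probability space of $\psi_1,\dots,\psi_D$ and set $\mathcal S=\mathcal S_0+\operatorname{span}(\psi_j)$. Independent mean-zero variables satisfy $\mathbb E(x+x')^4=\mathbb Ex^4+6\,\mathbb Ex^2\,\mathbb Ex'^2+\mathbb Ex'^4$, so both cases are preserved. The ambient dimension $m=2^R6^D|\mathcal V|$ is linear in $|\mathcal V|$, and a basis is found by linear algebra. ∎

### 3.2 Proof of Theorem 1

Put $\theta=\delta/3$ and choose positive integers $D$ and $a$ with $2/D\le\theta$ and $3/(2a^2)\le\theta$. Take $\mathcal S$ from Lemma 3. Let $X=J_{2a^2m}\oplus I_{r-1}$, and obtain $\mathcal U$ by padding the vectors of $\mathcal S$ with zeros. Apply Lemma 2 with $C=a\Pi$. The resulting $G$ is rational and computable in polynomial time.

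For $0\ne N=YY^T$ with range in $\mathcal U$, put $t=\operatorname{tr}N$ and $\kappa=m\sum_i\|y_i\|^4/t^2$. At most $m$ rows of $Y$ are nonzero, so $\kappa\ge1$. By (7) and $\|\Sigma\|\le t$,
$$\kappa\le\frac{\|L(N)\|^2}{\langle C,N\rangle^2}\le\kappa+\theta.$$

The projector onto the exactly Gaussian subspace has $\kappa=1+2/D$ by (8). In both cases, therefore, $(1+2\theta)^{-1}\le v_\infty^2\le1$.

In the Yes case, a sign vector gives $\kappa=1$, so $v_1^2\ge(1+\theta)^{-1}$.

In the No case, let $\operatorname{rank}N\le\ell$. Then $\|Y^TY\|^2\ge t^2/\ell$, and (8) gives $\kappa\ge(1-\theta)(1+2/\ell)$. Thus
$$v_\ell^2\le\frac{\ell}{(1-\theta)(\ell+2)}.$$

Multiply $G$ by $(1-\theta)/(1+\theta)$. Lemma 2 now gives $s_0=0$ and the stated upper bounds. The lower bounds follow from $(1-\theta)/(1+\theta)^2\ge1-3\theta$. ∎

### 3.3 Proof of Theorem 2

Let $Z$ attain the maximum in (4) for $\ell=\infty$, and put $d=\operatorname{diag}Z$ and $t=\operatorname{tr}Z$. Draw
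$$N=\frac1\ell\sum_{j=1}^\ell x_jx_j^T,\qquad x_j\sim\mathcal N(0,Z)\text{ independent}.\tag{10}$$
Then $\mathbb EN=Z$, and the Gaussian fourth-moment formula gives
$$\mathbb E\|N-Z\|^2=\frac{t^2+\|Z\|^2}{\ell},\qquad\operatorname{Cov}(N_{ii},N_{jj})=\frac{2Z_{ij}^2}{\ell}.\tag{11}$$
By (3), and because the entries of $\tilde K$ are at most one,
$$\ell\,\mathbb E\|L(N-Z)\|^2=t^2+\|Z\|^2+2\langle K,Z\circ Z\rangle\le t^2+2\|Z\|^2+d^T\Delta^{-1}d.$$
By (2),
$$t^2\le\frac{r-1}2\,d^T\Delta^{-1}d+\frac{r+1}2\,d^T\tilde Kd.$$
Together these give $\ell\,\mathbb E\|L(N-Z)\|^2\le(r+1)\|L(Z)\|^2$. Hence $\mathbb E\|L(N)\|^2\le\rho^2\|L(Z)\|^2$ with $\rho^2=1+(r+1)/\ell$. Inserting $N/\rho^2$ in (4) and taking expectations yields
$$s_\ell^2\ge s_0^2+(s_\infty^2-s_0^2)/\rho^2\ge s_\infty^2/\rho^2.$$

For sharpness, let $X$ consist of $r$ blocks $J_{6^D}$. Let $\mathcal U$ be the direct sum of one exactly Gaussian $D$-dimensional subspace per block, and take $C=\Pi$. For $N$ with range in $\mathcal U$, (7) and (8) give
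$$\|L(N)\|^2=\|\Sigma\|^2+\sum_b\bigl(t_b^2+\|\Sigma_b\|^2\bigr).$$
If $\operatorname{rank}N\le\ell$ and $t=\operatorname{tr}N$, this is at least $t^2/\ell+(1+1/\ell)t^2/r$. Thus $v_\ell^2\le r\ell/(\ell+r+1)$. The choice $N=\Pi$ gives $v_\infty^2\ge r/(1+2/D)$. By Lemma 2,
$$\frac{s_\ell^2}{s_\infty^2}\le(1+\theta)^2\Bigl(1+\frac2D\Bigr)\frac{\ell}{\ell+r+1}.$$
Let $\theta\to0$ and $D\to\infty$. ∎

### 3.4 Proof of Theorem 3

**Computing the relaxations.** The matrices $P$ and $K$, the map $L$ and the number $s_0^2$ are rational and computable in polynomial time.

Consider a feasible point of (5). Let $z_i$ be the positive eigenvalues of $Z$, and let $p_i$ be the corresponding diagonal entries of $W$ in an eigenbasis of $Z$. Then $0<p_i\le1$ and $\sum_ip_i\le\ell$. The $2\times2$ principal minors and Cauchy–Schwarz give
$$\operatorname{tr}\Theta\ge\sum_i\frac{z_i^2}{p_i}\ge\max\Bigl\{\|Z\|^2,\frac{(\operatorname{tr}Z)^2}{\ell}\Bigr\}.\tag{12}$$
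A nonnegative objective value therefore forces $\operatorname{tr}\Theta\le4\|G\|^2$, and we may add the constraint $\operatorname{tr}\Theta\le4\|G\|^2+2n$. The feasible set is then bounded. Within the subspace $Z=PZP$, it contains a ball of radius $1/\mathrm{poly}(n)$ around $(Z,W,\Theta)=(P/(4n),I/(2n),I)$.

The ellipsoid method [13] thus computes $u_\ell$ to any additive accuracy in polynomial time. The same holds for $s_\infty^2$, using the bound $\|N\|\le2\|G\|+1$ in (4).

**Parts 1 and 2.** Hardness follows from Theorem 1 with small $\delta$. At rank-one points, Theorem 2 shows that $\sqrt{\ell/(\ell+2)}\,s_\infty$ gives the stated approximation.

At arbitrary points, use (10) in Step 3 of Algorithm A. By (11) and (12), $\mathbb E\|N\|^2\le3\operatorname{tr}\Theta$. Since $K$ is entrywise nonnegative, every random $N$ with mean $Z$ satisfies
$$\operatorname{Var}N_{ii}\le\sigma Z_{ii}^2\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E\,(\operatorname{diag}N)^TK\operatorname{diag}N\le(1+\sigma)\,d^TKd.\tag{13}$$
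Here $\sigma=2/\ell\le2$, so (6) holds with $\rho^2=3$.

**Part 3, upper bound.** Part 2 covers $\ell<9$, so assume $\ell\ge9$. Put
$$w=\lfloor\sqrt\ell\rfloor,\qquad\lambda=(\ell-w)(1-1/w).$$
If $\operatorname{rank}Z\le\ell$, take $N=Z$. Otherwise choose $\tau>0$ with $\sum_i\min(1,z_i/\tau)=\lambda$.

Let $h$ be the number of eigenvalues exceeding $\tau$, and keep their components unchanged. Sort the others in decreasing order and cut them into consecutive groups, closing a group as soon as its sum reaches $(w-1)\tau$. Every group has sum at most $w\tau$, and there are at most $(\lambda-h)/(w-1)+1$ groups.

Let $Z_c$ be the restriction of $Z$ to group $c$, with dimension $g$ and trace $t_c$. If $g\le w$, set $N_c=Z_c$. Otherwise set $N_c=Z_c^{1/2}BZ_c^{1/2}$, where $B$ is $g/w$ times a uniformly random rank-$w$ orthogonal projector on $\mathbb R^g$. Treat the groups independently, and let $N$ be the direct sum of the kept components and the $N_c$. Then $\mathbb EN=Z$ and
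$$\operatorname{rank}N\le h+w\Bigl(\frac{\lambda-h}{w-1}+1\Bigr)\le\frac{w\lambda}{w-1}+w=\ell.$$

Orthogonal invariance and $\operatorname{tr}B=g$ imply
$$\operatorname{Cov}(B_{ij},B_{i'j'})=\alpha\Bigl(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}-\frac2g\delta_{ij}\delta_{i'j'}\Bigr).$$
From $\|B-I\|^2=g^2/w-g$ we obtain
$$\alpha=\frac{g^2/w-g}{g^2+g-2}\le\frac1w-\frac1g.$$
It follows that $\operatorname{Var}(x^TN_cx)\le(2/w)(x^TZ_cx)^2$ for every $x$. By independence, (13) applies with $\sigma=2/w$.

Let $z_c^+$ and $z_c^-$ be the largest and smallest eigenvalues in group $c$. The covariance formula also gives
$$\mathbb E\|N_c\|^2\le\|Z_c\|^2+\alpha\bigl(t_c^2+\|Z_c\|^2\bigr)\le\tau t_c+t_c(z_c^+-z_c^-)+\|Z_c\|^2/w.$$
The second inequality uses $t_c\le w\tau$, $\|Z_c\|^2\le t_cz_c^+$ and $t_c/g\ge z_c^-$. The final bound also holds for unchanged groups, since $\|Z_c\|^2\le\tau t_c$.

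The differences $z_c^+-z_c^-$ sum to at most $\tau$. Put $\Omega=\sum_iz_i\max(z_i,\tau)$, so that $\Omega\ge\lambda\tau^2$ and $\Omega\ge\|Z\|^2$. Summing over the groups and the kept components,
$$\mathbb E\|N\|^2\le\Omega+w\tau^2+\|Z\|^2/w\le\Bigl(1+\frac w\lambda+\frac1w\Bigr)\Omega.$$

For $z>0$ and $0<p\le1$, minimizing over $p$ shows that
$$z^2/p+\tau^2p\ge z\max(z,\tau)+\tau^2\min(1,z/\tau).$$
Apply this with $z=z_i$ and $p=\lambda p_i/\ell$, and sum over $i$. By (12), $\Omega\le(\ell/\lambda)\operatorname{tr}\Theta$. Hence (6) holds with
$$\rho^2=\max\Bigl\{1+\frac2w,\ \frac\ell\lambda\Bigl(1+\frac w\lambda+\frac1w\Bigr)\Bigr\}=1+O(\ell^{-1/2}).$$

**Part 3, lower bound.** Part 1 covers $\ell\le3$. For $\ell\ge4$, put $w=\lfloor\sqrt\ell\rfloor$ and $h=\ell-w$. The idea is to occupy $h$ of the $\ell$ new dimensions with easy blocks, leaving only $w$ for the hard ones.

Take $\mathcal S$ from Lemma 3 with $D=1$. Let $X$ consist of $h$ small blocks $J_2$ and $w$ large blocks $J_{wm}$. Let $\mathcal U$ be the direct sum of $\ker J_2$ on each small block and of $\mathcal S$, padded with zeros, on each large block. Let $C$ equal $4\Pi$ on the small blocks and $\frac{w+3}2\Pi$ on the large ones. By homogeneity, $v_\ell^2$ is the maximum of $2\langle C,N\rangle-\|L(N)\|^2$ over $N=YY^T$, where $Y$ has $\ell$ columns in $\mathcal U$.

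In the Yes case, give each block its own column. Use $t_b=2$ on small blocks, and a scaled sign vector with $t_b=1$ on large blocks. By (7),
$$\langle C,N\rangle=\|L(N)\|^2=\Phi:=8h+w(w+3)/2,$$
so $v_\ell^2\ge\Phi$.

In the No case, (7) and (8) give $\|L(N)\|^2\ge(1-\theta)\Psi$, where
$$\Psi=\|\Sigma\|^2+\sum_{\rm small}t_b^2+\sum_{\rm large}\Bigl(\frac{w+1}2t_b^2+w\|\Sigma_b\|^2\Bigr).$$
On a small block, $\Sigma_b$ has rank at most one. Choose a rank-$h$ orthogonal projector $F$ on $\mathbb R^\ell$ whose range contains the ranges of all these matrices. For a large block, put $\omega_b=\langle\Sigma_b,F\rangle$. Then
$$\|\Sigma\|^2\ge2\langle\Sigma,I+F\rangle-\|I+F\|^2=4\sum_{\rm small}t_b+2\sum_{\rm large}(t_b+\omega_b)-4h-w.$$
Since $I-F$ has rank $w$, every large block satisfies
$$w\|\Sigma_b\|^2\ge(t_b-\omega_b)^2\ge2(t_b-\omega_b)-1.$$
When these bounds are combined, the $\omega_b$ cancel. Maximizing over each $t_b$ then gives

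$$
\begin{aligned}
2\langle C,N\rangle-\Psi&\le4h+w+\sum_{\rm small}(4t_b-t_b^2)+\sum_{\rm large}\Bigl((w-1)t_b-\frac{w+1}2t_b^2+1\Bigr)\\
&\le\Phi-\frac{w(w-1)}{w+1}.
\end{aligned}
$$

We have $\Phi\le9\ell$ and $w(w-1)/(w+1)\ge w/3\ge\sqrt\ell/6$. By homogeneity,
$$v_\ell^2\le\frac{\Phi}{1-\theta}\Bigl(1-\frac1{54\sqrt\ell}\Bigr).$$
Now use $(1-x)^{-1/2}>1+x/2$ for $0<x<1$, and apply Lemma 2. For a sufficiently small constant $\theta=\theta(\ell)$, the bounds on $s_\ell$ in the two cases differ by a factor greater than $1+1/(108\sqrt\ell)$. ∎

## 4 Application

Consider the nearest low-rank correlation matrix problem, which is (1) with $f(X)=\frac12\|X-A\|^2$. Any $G$ above arises by taking $A=X+G$. The lower bounds therefore hold for an unweighted objective with condition number one. Rank-one correlation matrices are isolated, so a method started at rank one, as in the experiments of [1], meets the subproblem at its first move.

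The loop in [1] stops when $\|G-\eta^*\|\le\frac{\epsilon_1}2\|\eta^*\|$, which is equivalent to $\|G\|^2\le(1+\epsilon_1^2/4)s_\ell^2$. On the boundary of the elliptope, part of $G$ may point out of $\mathcal M$, and this test may fail for every $\ell$. We therefore replace $\|G\|$ by $s_\infty$; the two agree when $G$ is tangent to $\mathcal M$. If the bound $k$ does not interrupt the loop, the selected increment is
$$\ell^*=\min\{\ell\ge0\mid s_\infty^2\le(1+\epsilon_1^2/4)s_\ell^2\}.$$

**Corollary 1 (Rank Selection)** *Fix $0<\epsilon_1<2\sqrt2$ and let $\ell_0=\lceil8/\epsilon_1^2\rceil$. At every point of rank $r$, $\ell^*\le\lceil4(r+1)/\epsilon_1^2\rceil$. In particular, $\ell^*\le\ell_0$ at rank-one points. At such points it is NP-hard to distinguish $\ell^*=1$ from $\ell^*=\ell_0$.*

*Proof.* The upper bound follows from Theorem 2. Since $\ell_0-1<8/\epsilon_1^2$, there is a rational $\delta\in(0,1)$ with
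$$\Bigl(1+\frac{\epsilon_1^2}4\Bigr)(1-\delta)^2\ge1,\qquad\Bigl(1+\frac{\epsilon_1^2}4\Bigr)\frac{\ell_0-1}{\ell_0+1}<(1-\delta)^2.$$
Apply Theorem 1 with $r=1$. In case (a), the test fails at $\ell=0$ and passes at $\ell=1$. In case (b), it fails for every $\ell<\ell_0$. ∎

Thus, unless P = NP, every polynomial-time rule that always passes the test must sometimes add at least $\ell_0$ to the rank when adding one would suffice. A constant increment, as in [14], already passes with $\ell_0$ at every rank-one point. For the value $\epsilon_1=\sqrt3$ used in [1], $\ell_0=3$. Table 1 summarizes the comparison with the rank constraint alone.

| | $\mathbb R^{n\times n}$ [2] | Elliptope |
|---|---|---|
| Best factor at rank-one points | $1$ | $\sqrt{1+2/\ell}$ |
| Best factor at all points, $\ell=1$ | $1$ | $\sqrt3$ |
| Best factor at all points, general $\ell$ | $1$ | $1+\Theta(\ell^{-1/2})$ |
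| Guaranteed ratio $s_\ell^2/s_\infty^2$, for $\ell\le n-r$ | $\ell/(n-r)$ | $\ell/(\ell+r+1)$ |

Table 1: Polynomial-time approximation factors, assuming P ≠ NP, and angle bounds.

These lower bounds concern the projection, its norm and the choice of increment. They do not show that finding an approximately stationary point of (1) is hard, since a descent method can use approximate directions such as those of Algorithm A. The exact factor at arbitrary points for $\ell\ge2$ remains open.
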